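# Sharp High-Probability Regret of Learning-Based Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of controlling an unknown, partially observable linear system in the Linear Quadratic Gaussian (LQG) setting. Existing guarantees bound the regret after $T$ steps by $\tilde O(\sqrt T)$ with probability at least $1-\delta$. We determine the best bound of this kind, including its constant. If $1\ll\log(1/\delta)\ll T$, the local minimax value at every stable, controllable and observable plant is
$$(1+o(1))\sqrt{2(\sigma^2+4\kappa)\,T\log(1/\delta)}.$$
Here $\sigma^2$ is the asymptotic variance of the optimal cost and $\kappa$ is the value of an experiment-design problem. Certainty equivalence with additive colored Gaussian exploration attains this value, and no policy does better. We also find the exact trade-off between the median regret and the high-probability regret.

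## I. INTRODUCTION

LQG control is the basic model of optimal control from noisy measurements. If the plant is unknown, the controller must identify it while running it. These tasks compete: the optimal feedback leaves some parameter directions unexcited, and any input that excites them raises the cost. The outcome is measured by the regret, which is the cost accumulated over $T$ steps minus $T$ times the optimal average cost. Since the regret is random, a guarantee for a single run is a bound that holds with probability at least $1-\delta$.

The main theorem of [1] states such a bound, of order $\tilde O(\sqrt T)$, for certainty equivalence with additive white noise. The same order is obtained by online convex optimization [2], optimism [3] and Thompson sampling [4]. In [5], the expected regret is shown to be at least of order $\sqrt T$ for a class of partially observable systems. The recent work [6] determines the order of the expected minimax regret on compact, affinely parameterized families, and shows that it is $O(\sqrt T)$ for output costs. That result identifies neither the constant nor the dependence on $\delta$. For offline learning, the excess cost is bounded above in [7] and below in [8].

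In the fully observed setting, naive exploration is rate-optimal up to logarithms [9], and the logarithms can be removed for bounds in probability [10]. It is observed in [11] that fluctuations of the optimal cost already contribute a term of order $\sqrt{T\log(1/\delta)}$. A sharp constant for the expected regret of a scalar model without state dynamics is found in [12]. For bandits, small expected regret is known to force a heavy regret tail [13], [14]. To our knowledge, the sharp high-probability regret in the LQG setting has not been determined.

The present work determines it. Under the assumptions of [1], we remove all logarithmic factors in $T$, obtain the optimal dependence on $\delta$ and the optimal constant, and prove a matching lower bound. The effect of not knowing the plant is to replace the cost variance $\sigma^2$ by $\sigma^2+4\kappa$.

Several ingredients come from earlier work. The program defining $\kappa$ has the form used in least costly experiment design [15], [16]. Designed exploration followed by certainty equivalence appears in [12], [17], [18]. The directions hidden by optimal feedback go back to [19] and underlie the lower bounds of [5], [9]. We also use Le Cam's one-step estimator, the method of mixtures [20], and change of measure in the manner of Cramér and Bahadur. The new step is to treat estimation error and cost fluctuation jointly, in both the upper and the lower bound.

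The contributions are:

- A finite-time bound $O(\sqrt{T\log(1/\delta)})$, with an explicit leading term, for every $\delta\le1/2$ and $T\gtrsim\log(1/\delta)$ (Theorem 4.1).
- The exact local minimax constant at every plant, and the exact price of requiring a small median regret (Theorem 4.2).

## II. PRELIMINARIES

### A. Notations

We write $|x|_M^2=x^\top Mx$. For a signal $g$, $\|g\|_{M,t}^2=\sum_{0\le i<t}|g_i|_M^2$, and $M=I$ is omitted. Quadratic forms are identified with symmetric matrices. The symbol $\int$ denotes the average over frequencies $\omega\in[-\pi,\pi]$. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$, and $a\ll b$ means $a/b\to0$. The symbols $o_P$ and $O_P$ denote orders in probability. Throughout, $\delta\in(0,1/2]$ and $\ell=\log(1/\delta)$.

### B. Problem setting

The plant in [1] is $x^{\rm p}_{t+1}=Ax^{\rm p}_t+Bu_t+w_t$, $y_t=Cx^{\rm p}_t+z_t$, with independent Gaussian noises of covariances $\sigma_w^2I$ and $\sigma_z^2I$. It starts from $x_0^{\rm p}\sim\mathcal N(0,\Sigma)$, where $\Sigma$ solves the filter Riccati equation. Let $\Sigma_e=C\Sigma C^\top+\sigma_z^2I$, $L=\Sigma C^\top\Sigma_e^{-1}$ and $F=AL$. Under every policy, the Kalman predictor $x_t$ satisfies the innovation form
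$$x_{t+1}=Ax_t+Bu_t+Fe_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0,\tag{1}$$
with $e_t$ i.i.d. $\mathcal N(0,\Sigma_e)$. We take (1) as the model, so the noise statistics are also unknown. Write $\theta=(A,B,C,F)$ and $\Theta=(\theta,\Sigma_e)$.

**Assumption 2.1.** The dimensions $n_x,n_u,n_y$ and the weights $Q,R\succ0$ are known. The parameter $\Theta$ lies in the open set $\mathcal S$ on which $A$ and $A-FC$ are Schur stable, $(A,B)$ is controllable, $(A,C)$ is observable, and $\Sigma_e\succ0$.

We call $\Theta\in\mathcal S$ *isotropic* if it arises from noises $\sigma_w^2I,\sigma_z^2I$ as above and $(A,F)$ is controllable. These are the plants of [1].

A policy computes $u_t$ from $y_0,\dots,y_t$ and an independent random seed. With $c_t=|y_t|_Q^2+|u_t|_R^2$ and optimal average cost $J_*$, its regret is $\mathrm{Regret}(T)=\sum_{t<T}(c_t-J_*)$.

Let $P\succ0$ be the stabilizing solution of $P=C^\top QC+A^\top\Pi A$, where $\Pi=P-PB\Psi^{-1}B^\top P$ and $\Psi=R+B^\top PB$. Set
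$$[K\ \ K_e]=\Psi^{-1}B^\top P\,[A\ \ F],\qquad A_c=A-BK,\qquad F_c=F-BK_e.$$
Let $v_t$ be the deviation of $u_t$ from the optimal input, so that
$$u_t=-Kx_t-K_ee_t+v_t,\qquad x_{t+1}=A_cx_t+F_ce_t+Bv_t.\tag{2}$$
Put $M_1=QC+F^\top\Pi A$ and $M_2=Q+F^\top\Pi F$. Completing the square gives $|u_t|_R^2+|x_{t+1}|_P^2=|v_t|_\Psi^2+|Ax_t+Fe_t|_\Pi^2$. Adding $|y_t|_Q^2$ and summing, we obtain $J_*=\mathrm{Tr}(M_2\Sigma_e)$ and the pathwise identity
$$\mathrm{Regret}(T)=\|v\|_{\Psi,T}^2+\sum_{t<T}m_t-|x_T|_P^2,\qquad m_t=2e_t^\top M_1x_t+|e_t|^2_{M_2}-J_*.\tag{3}$$
The $m_t$ are martingale differences with conditional variance
$$q(x_t)=4|M_1x_t|_{\Sigma_e}^2+2\mathrm{Tr}\big((M_2\Sigma_e)^2\big).$$
Under optimal control, the stationary state covariance solves $\Gamma=A_c\Gamma A_c^\top+F_c\Sigma_eF_c^\top$. The stationary mean of $q$ is
$$\sigma^2=4\mathrm{Tr}(M_1^\top\Sigma_eM_1\Gamma)+2\mathrm{Tr}\big((M_2\Sigma_e)^2\big)>0.$$

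### C. Closed-loop system identification

Given the data $f_t=(y_t,u_t)$, any candidate $\theta'$ defines a predicted output and a certainty-equivalent input:
$$x'_{t+1}=A'x'_t+B'u_t+F'(y_t-C'x'_t),\qquad x'_0=0,$$
$$\hat y_t(\theta')=C'x'_t,\qquad \hat u_t(\theta')=-K'x'_t-K_e'(y_t-C'x'_t).$$
These filters are always run from time $0$. In particular, $e=y-\hat y(\theta)$ and $v=u-\hat u(\theta)$. Stability, together with smoothness of the Riccati solution, gives two properties, uniformly on compact subsets of $\mathcal S$.

- **(P1)** The maps $(e,v)\mapsto(x,f)$ and $f\mapsto(e,v)$ are stable, causal, linear filters.
- **(P2)** The filters $f\mapsto\hat y(\theta')$ and $f\mapsto\hat u(\theta')$ are smooth functions of $\theta'$ in the $H_\infty$ norm. They are invariant under changes of state coordinates.

For a direction $h=(\dot A,\dot B,\dot C,\dot F)$, let $\partial_h$ denote the derivative with the data held fixed. Let $Y_h$ and $G_h$ be the transfer functions from $e$ and $v$, respectively, to $\partial_h\hat y(\theta)$. Let $W_h$ be the transfer function from $e$ to $\partial_h\hat u(\theta)$. For a spectral density $\Phi$, define
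$$\mathcal I_0(h)=\int\mathrm{Tr}(Y_h^*\Sigma_e^{-1}Y_h\Sigma_e),\qquad \mathcal I_\Phi(h)=\int\mathrm{Tr}(G_h^*\Sigma_e^{-1}G_h\Phi),$$
$$\mathcal H(h)=\int\mathrm{Tr}(W_h^*\Psi W_h\Sigma_e),\qquad p(\Phi)=\int\mathrm{Tr}(\Psi\Phi).$$
An independent exploration signal with spectrum $\Phi$ costs $p(\Phi)$ per step and yields the Fisher Information Matrix (FIM) $\mathcal I_0+\mathcal I_\Phi$ per step. The form $\mathcal H$ is the control cost per step of a small parameter error.

Two subspaces matter:
$$\mathcal Z=\{(ZA-AZ,\ ZB,\ -CZ,\ ZF):Z\in\mathbb R^{n_x\times n_x}\},$$
$$\mathcal U=\{h:(\dot A-\dot BK)\Gamma=0,\ \ \dot C\Gamma=0,\ \ \dot F=\dot BK_e\}.$$
The first is tangent to the changes of coordinates, so all three forms vanish on it. The second consists of changes of the plant that cannot be detected under optimal control.

## III. ADAPTIVE CONTROL WITH ADDITIVE EXPLORATION

### A. FIM-based design of the exploration signal

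Let $\mathcal P$ be the set of $n_u\times n_u$ trigonometric polynomials $\sum_jN_je^{-ij\omega}$, with real $N_j$, that are Hermitian positive definite at every frequency.

**Definition 3.1.** The learning constant of $\Theta$ is
$$\kappa=\inf\{p(\Phi):\Phi\in\mathcal P,\ \ \mathcal I_\Phi(h)\ge\mathcal H(h)\text{ for all }h\in\mathcal U\}.\tag{4}$$
We write $V=\sigma^2+4\kappa$.

The algorithm searches a finite list of spectra. Enumerate the elements of $\mathcal P$ with rational coefficients as $\Phi_1=I,\Phi_2,\dots$, and set
$$r_k(\Phi)=\tfrac1k+\min\{r\ge0:\mathcal H\preceq r(\mathcal I_0+\mathcal I_\Phi)\},\qquad \kappa_k=\min_{j\le k}p(\Phi_j)r_k(\Phi_j),\qquad V_k=\sigma^2+4\kappa_k.$$

**Lemma 3.1.** For $\Phi\in\mathcal P$, the kernel of $\mathcal I_0+\mathcal I_\Phi$ is $\mathcal Z$. Each $\kappa_k$ is positive, locally Lipschitz on $\mathcal S$, and invariant under changes of coordinates. Moreover, $\kappa_k\downarrow\kappa$.

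**Lemma 3.2.** Let $\Lambda=C(e^{i\omega}I-A+FC)^{-1}$ and $\Omega=\mathrm{Re}(\Lambda^*\Sigma_e^{-1}\Lambda)$. If $\Gamma\succ0$, then
$$\kappa=n_u\inf\Big\{\int\phi\ :\ \int\phi\,\Omega\succeq P\Gamma P\Big\}>0,$$
where $\phi$ ranges over positive cosine polynomials. For fixed $\sigma_w,\sigma_z$, almost every isotropic plant has $\Gamma\succ0$.

### B. The algorithm LQG-DESIGN

The inputs are a warm-up length $T_{\rm w}$, a list size $k$, and an exploration budget $E(\cdot)=b\bar E(\cdot)$. Here $b>0$ is a scale, and $\bar E$ is a positive, locally Lipschitz, coordinate-invariant function on $\mathcal S$. A tilde marks a quantity evaluated at the initial estimate $\tilde\Theta$.

**Algorithm 1: LQG-DESIGN**

*Warm-up phase*

1. Apply independent $u_t\sim\mathcal N(0,I)$ for $t<T_{\rm w}$. Compute $\tilde\Theta$ by SYSID (see the Appendix).

*Adaptive-control phase*

2. Choose $\Phi\in\{\Phi_1,\dots,\Phi_k\}$ attaining $\tilde\kappa_k$. Set $\tau=\lceil\tilde E/\tilde p(\Phi)\rceil$ and $T_{\rm e}=T_{\rm w}+\tau$.
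3. For $T_{\rm w}\le t<T_{\rm e}$, apply $u_t=\hat u_t(\tilde\theta)+\eta_t$, where $\eta$ is a fresh centered stationary Gaussian process with spectrum $\Phi$.
4. Let $\psi_t$ be the Jacobian of $\hat y_t$ at $\tilde\theta$. Summing over $T_{\rm w}\le t<T_{\rm e}$, compute
$$\hat{\mathcal I}=\sum\psi_t^\top\tilde\Sigma_e^{-1}\psi_t,\qquad\hat\theta=\tilde\theta+\hat{\mathcal I}^\dagger\sum\psi_t^\top\tilde\Sigma_e^{-1}\big(y_t-\hat y_t(\tilde\theta)\big).$$
5. For $t\ge T_{\rm e}$, apply $u_t=\hat u_t(\hat\theta)$.

If a step is undefined or an estimate leaves $\mathcal S$, the input is zero from then on. For $k=1$, the exploration signal is white, as in naive exploration.

## IV. REGRET GUARANTEE

The upper bound combines three results:

1. accuracy of the initial estimate (Lemma 4.1);
2. the cost and the information of exploration (Lemma 4.2);
3. the cost of the final controller (Lemma 4.3).

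Fix $k$, $\bar E$ and a compact set $\mathcal K\subset\mathcal S$ containing $\Theta$. The algorithm does not know $\mathcal K$. Constants in the upper bound depend only on these objects, the dimensions, $Q$ and $R$. Write $E=E(\Theta)$ and
$$\epsilon=\max\Big\{\sqrt{T_{\rm w}/b},\ \sqrt{b\ell}/T_{\rm w},\ \sqrt{b/T}\Big\},\qquad\alpha=\sqrt{\ell/b}.$$
Then $\alpha\le\epsilon^3$ and $\ell/T_{\rm w}\le\epsilon\alpha$. The three lemmas assume that $\epsilon$ is below a sufficiently small constant.

### A. Warm-up phase

**Lemma 4.1.** There is an event $\mathcal E_1$, determined by the warm-up and of probability at least $1-\delta/6$, on which $\|(e,v)\|^2_{T_{\rm w}}\lesssim T_{\rm w}$ and, after a change of coordinates of $\Theta$,
$$\|\tilde\Theta-\Theta\|^2\lesssim\ell/T_{\rm w}\le\epsilon\alpha.$$
The change of coordinates is determined by the warm-up, and it and its inverse are bounded.

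We use these coordinates in the upper bound. This keeps $\Theta$ in a fixed compact set and does not affect $e$, $v$, $m_t$, $q(x_t)$, $\sigma^2$, $\kappa_k$ or $E$.

### B. Adaptive control period

Define
$$\tilde{\mathcal I}=\tilde{\mathcal I}_0+\tilde{\mathcal I}_\Phi,\qquad s=\sum_{T_{\rm w}\le t<T_{\rm e}}\psi_t^\top\tilde\Sigma_e^{-1}e_t,\qquad\chi=s^\top(\tau\tilde{\mathcal I})^\dagger s.$$

**Lemma 4.2.** There are an event $\mathcal E_2\subset\mathcal E_1$ of probability at least $1-\delta/3$ and a random variable $\mathcal L\ge0$ with $\mathbb E\mathcal L\le1$, both determined before time $T_{\rm e}$, such that on $\mathcal E_2$:

1. $\|(e,v)\|_{T_{\rm e}}^2\lesssim b$ and $\|v\|_{\Psi,T_{\rm e}}^2+\sum_{t<T_{\rm e}}m_t\le(1+O(\epsilon))E$;
2. $(1-O(\epsilon))\tau\tilde{\mathcal I}\preceq\hat{\mathcal I}\preceq(1+O(\epsilon))\tau\tilde{\mathcal I}$;
3. $\chi\lesssim\ell$ and $\chi/2\le\log\mathcal L+O(\epsilon\ell+\log(2+\ell))$.

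**Lemma 4.3.** On an event $\mathcal E_3\subset\mathcal E_2$ of probability at least $1-\delta/2$,
$$\sum_{T_{\rm e}\le t<T}|v_t|_\Psi^2\le\frac{\kappa_kT}{E}\big(\chi+O(\epsilon\ell)\big),\qquad\sum_{T_{\rm e}\le t<T}q(x_t)\le(1+O(\epsilon))\sigma^2T.$$

**Theorem 4.1.** There is a constant $c$ with the following property. If $\Theta\in\mathcal K$, $\epsilon\le1/c$ and $0<\lambda\le E/(2\kappa_kT)$, then with probability at least $1-\delta$, LQG-DESIGN satisfies
$$\mathrm{Regret}(T)\le(1+c\epsilon)\Big(E+\frac{\lambda\sigma^2T}2+\frac\ell\lambda\Big)+\frac{c\log(2+\ell)}\lambda.\tag{5}$$
In particular, take $b=\sqrt{T\ell}$, $T_{\rm w}=\lceil b^{2/3}\ell^{1/3}\rceil$ and $\bar E=\kappa_k\sqrt{8/V_k}$. There is a constant $c'$ such that, for $T\ge c'\ell$, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le\Big(1+c'\Big(\frac\ell T\Big)^{1/12}+c'\,\frac{\log(2+\ell)}\ell\Big)\sqrt{2V_kT\ell}.\tag{6}$$

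Already for $k=1$, (6) gives $O(\sqrt{T\log(1/\delta)})$ for every plant of [1].

### C. Optimality

Let $\mathrm{Reg}_\delta(\pi,\Theta')$ be the least $r$ such that the policy $\pi$ has $\mathrm{Regret}(T)\le r$ with probability at least $1-\delta$ on the plant $\Theta'$. For a compact neighborhood $\mathcal B\subset\mathcal S$ of $\Theta$, set
$$\mathrm{Opt}(\mathcal B)=\inf_\pi\sup_{\Theta'\in\mathcal B}\mathrm{Reg}_\delta(\pi,\Theta').$$
The policies may be nonlinear and randomized, and may depend on $T$, $\delta$ and $\mathcal B$. For a number $E$, define $\mathrm{Opt}(\mathcal B,E)$ by restricting the infimum to policies whose median regret $\mathrm{Reg}_{1/2}$ is at most $E$ on $\mathcal B$.

Along a sequence of pairs $(T,\delta)$, we write $X(\mathcal B)\simeq Y$ if $\liminf X(\mathcal B)/Y\ge1$ for every $\mathcal B$, and $\limsup X(\mathcal B)/Y$ tends to $1$ as $\mathcal B$ shrinks to $\Theta$.

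**Theorem 4.2.** Let $\Theta\in\mathcal S$, and consider any sequence with $1\ll\ell\ll T$.

**(a)** We have
$$\mathrm{Opt}(\mathcal B)\simeq\sqrt{2(\sigma^2+4\kappa)\,T\log(1/\delta)}.$$
LQG-DESIGN attains this value with inputs that depend on neither $\Theta$ nor $\mathcal B$.

**(b)** If $\kappa>0$ and $\max\{\sqrt T,\ell\}\ll E\le E_*:=\kappa\sqrt{8T\ell/V}$, then
$$\mathrm{Opt}(\mathcal B,E)\simeq\Big(1+\frac{\sigma^2}{4\kappa}\Big)E+\frac{2\kappa T\log(1/\delta)}{E}.$$

**(c)** If $\Theta$ is isotropic and $\Gamma\succ0$, then (a) remains true when the supremum is restricted to isotropic plants with the same $\sigma_w$ and $\sigma_z$.

By (c) and Lemma 3.2, the constant is also optimal at almost every plant within the exact model of [1], even if the noise levels are known. By (b), when $\kappa>0$, a policy with median regret $o(\sqrt{T\ell})$ misses the optimal high-probability bound by an unbounded factor. The exploration budget must therefore depend on $\delta$.

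The formula can be read as follows. An event of probability $e^{-\ell}$ can spend a part $a$ of the exponent on unfavorable noise, which costs $\sigma\sqrt{2Ta}$. It can spend the rest on misleading the estimator, which costs $2\kappa T(\ell-a)/E$ after exploration of cost $E$. Finally,
$$\inf_{E>0}\max_{0\le a\le\ell}\Big\{E+\sigma\sqrt{2Ta}+\frac{2\kappa T(\ell-a)}E\Big\}=\sqrt{2(\sigma^2+4\kappa)T\ell}.$$

## V. NUMERICAL EXAMPLE

For a scalar plant with $\Gamma>0$, the best spectra in Lemma 3.2 concentrate at the peak of $\Omega$, which gives
$$\kappa=P^2\Gamma\Sigma_e(1-|A-FC|)^2/C^2.$$
Take $A=0.8$, $B=C=1$, $Q=0.52$, $R=3$, $\sigma_w^2=0.63$ and $\sigma_z^2=0.25$. Then $P=\Sigma_e=1$, $F=0.6$ and $\Gamma=81/256$, so $\sigma^2=2.2283$ and $\kappa=0.2025$.

The optimal bound is about $2.47\sqrt{T\ell}$, with exploration budget $E_*\approx0.33\sqrt{T\ell}$. Bounding the noise and learning terms separately would give $\sqrt{2\sigma^2}+\sqrt{8\kappa}\approx3.38$ in place of $2.47$. Restricting (4) to white spectra would multiply $\kappa$ by $1.5$.

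## VI. CONCLUSIONS

Additive Gaussian exploration with a suitable spectrum and duration is optimal for high-probability regret in the LQG setting, including the leading constant. As in [1], the plant is stable, its order is known, and the tuning uses $T$ and $\delta$. The constants in the remainder terms are not explicit. The exact constant for fixed $\delta$, and for $\log(1/\delta)$ proportional to $T$, is not determined here.

## APPENDIX

### Organization of the Appendices

We first describe SYSID. Appendix A proves the results on the design problem. Appendix B proves the finite-time bound, and Appendix C proves its optimality. Appendix D contains two probabilistic tools.

### System identification algorithm SYSID

This is Ho–Kalman realization followed by classical covariance realization. Signals are zero at negative times.

1. Compute $\hat N_j=T_{\rm w}^{-1}\sum_{t<T_{\rm w}}y_tu_{t-j}^\top$ and $\hat S_j=T_{\rm w}^{-1}\sum_{t<T_{\rm w}}y_ty_{t-j}^\top$ for $0\le j\le2n_x$.
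2. Form the block matrices $\mathbf H=[\hat N_{i+j-1}]_{i,j=1}^{n_x}$ and $\mathbf H^+=[\hat N_{i+j}]_{i,j=1}^{n_x}$. Let $U$ hold the leading $n_x$ left singular vectors of $\mathbf H$.
3. Set $\tilde A=U^\top\mathbf H^+(U^\top\mathbf H)^\dagger$. Let $\tilde B$ be the first block column of $U^\top\mathbf H$, and $\tilde C$ the first block row of $\mathbf H(U^\top\mathbf H)^\dagger$. Set $\tilde N=U^\top\mathrm{col}(\hat S_1,\dots,\hat S_{n_x})$.
4. Find a symmetric $X$, with $\tilde A-\tilde F\tilde C$ stable, such that
$$X=\tilde AX\tilde A^\top+\tilde B\tilde B^\top+\tilde F\tilde\Sigma_e\tilde F^\top,\qquad\tilde\Sigma_e=\hat S_0-\tilde CX\tilde C^\top,\qquad\tilde F=(\tilde N-\tilde AX\tilde C^\top)\tilde\Sigma_e^{-1}.$$

### A. Proofs of Lemmas 3.1 and 3.2

We begin with the key property of $\mathcal U$. If $v=0$, then $x_t\in\operatorname{range}\Gamma$ for all $t$. For $h\in\mathcal U$, this gives $\dot Ax_t+\dot Bu_t+\dot Fe_t=0$ and $\dot Cx_t=0$. Hence the same trajectory satisfies (1) for $\theta+h$, and
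$$\hat y(\theta+h)=\hat y(\theta)\qquad\text{whenever }h\in\mathcal U\text{ and }v=0.\tag{7}$$
In particular, $\mathcal I_0$ vanishes on $\mathcal U$.

**Proof of Lemma 3.1.** Suppose that (i) $\mathcal I_0(h)=0$, or (ii) $\mathcal I_0(h)+\mathcal I_\Phi(h)=0$. Then $\partial_h\hat y=0$ for all sequences $e$, with $v=0$ in case (i) and $v$ arbitrary in case (ii). On these trajectories, the derivative $\dot x$ of the filter state satisfies
$$\dot x_{t+1}=A\dot x_t+(\dot A-\dot BK)x_t+(\dot F-\dot BK_e)e_t+\dot Bv_t,\qquad C\dot x_t=-\dot Cx_t.$$
Setting $(e,v)=0$ from time $t$ onward shows that each $CA^j\dot x_t$ is a fixed linear function of $x_t$. By observability, $\dot x_t=Zx_t$ for a fixed matrix $Z$.

Subtract from $h$ the element of $\mathcal Z$ given by $Z$. Then $\dot x=0$. In case (i), $e_t$ is free and $x_t$ ranges over $\operatorname{range}\Gamma$, so the remaining direction lies in $\mathcal U$. In case (ii), $x_t,e_t,v_t$ are all free by controllability, so it is zero. Thus $\ker\mathcal I_0=\mathcal U+\mathcal Z$ and $\ker(\mathcal I_0+\mathcal I_\Phi)=\mathcal Z$.

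Observability gives $\dim\mathcal Z=n_x^2$, so the orthogonal projector $P_{\mathcal Z}$ is smooth in $\Theta$. The number $r_k(\Phi)-1/k$ is the largest generalized eigenvalue of $\mathcal H$ relative to $\mathcal I_0+\mathcal I_\Phi+P_{\mathcal Z}\succ0$. It is therefore locally Lipschitz in $\Theta$ and in the coefficients of $\Phi$. Invariance follows from (P2).

The sequence $\kappa_k$ is decreasing. Since $r_k(\Phi)\Phi$ is feasible in (4), we have $\kappa_k\ge\kappa$. Conversely, let $\Phi$ be feasible and let $\nu>0$. The form $(1+\nu)\mathcal I_\Phi-\mathcal H$ is positive definite on $\ker\mathcal I_0\cap\mathcal Z^\perp$. By compactness of the unit sphere of $\mathcal Z^\perp$ (Finsler's lemma), $\mathcal H\preceq a\mathcal I_0+(1+\nu)\mathcal I_\Phi$ for some $a>0$. Hence $\Phi'=(1+\nu)\Phi/a$ satisfies $\lim_kp(\Phi')r_k(\Phi')\le(1+\nu)p(\Phi)$. Rational approximation of $\Phi'$ gives $\lim_k\kappa_k\le\kappa$. ∎

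**Proof of Lemma 3.2.** If $\Gamma\succ0$, then $\mathcal U$ consists of the directions $h=(\Delta K,\Delta,0,\Delta K_e)$. Differentiating the filter gives $G_h=\Lambda\Delta$. Differentiating the Riccati equation gives $\dot P=A_c^\top\dot PA_c$, so $\dot P=0$.

The input $\hat u_t$ solves $R\hat u_t+B^\top P(Ax_t+Fe_t+B\hat u_t)=0$. For $v=0$, differentiating this equation yields $\partial_h\hat u_t=-\Psi^{-1}\Delta^\top Px_{t+1}$. Thus
$$\mathcal H(h)=\mathrm{Tr}(\Psi^{-1}\Delta^\top P\Gamma P\Delta).$$
If $\int\phi\,\Omega\succeq P\Gamma P$, then $\Phi=\phi\Psi^{-1}$ is feasible in (4) and costs $n_u\int\phi$.

Conversely, let $\Phi$ be feasible and $a\in\mathbb R^{n_x}$. Sum the constraints for $\Delta=a\,o_i^\top\Psi^{1/2}$ over an orthonormal basis $(o_i)$ of $\mathbb R^{n_u}$. This gives $\int\mathrm{Tr}(\Psi\Phi)\,a^\top\Omega a\ge n_ua^\top P\Gamma Pa$, so $\phi=\mathrm{Tr}(\Psi\Phi)/n_u$ is feasible. The value is positive because $\Omega$ is bounded and $P\Gamma P\succ0$.

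For fixed $\sigma_w,\sigma_z$, the function $\det\Gamma$ is real analytic on the connected set of triples $(A,B,C)$ with $A$ stable. Take an isotropic plant and replace $B$ by $0$. Then $(A_c,F_c)=(A,F)$ is controllable, so $\det\Gamma\ne0$ there. Hence the zero set has measure zero. ∎

### B. Proofs of Lemmas 4.1–4.3 and Theorem 4.1

Each lemma uses at most three events, each with failure probability at most $\delta/20$.

**Proof of Lemma 4.1.** Apply Lemma D.1 to $(f_t,\dots,f_{t-2n_x})$. This gives $\|f\|^2_{T_{\rm w}}\lesssim T_{\rm w}$, and (P1) then bounds $(e,v)$. It also shows that the sample moments are within $O(\sqrt{\ell/T_{\rm w}})$ of
$$N_j=CA^{j-1}B,\qquad S_j=CA^{j-1}N\quad(j\ge1),\qquad S_0=CXC^\top+\Sigma_e,$$
where $X=AXA^\top+BB^\top+F\Sigma_eF^\top$ and $N=AXC^\top+F\Sigma_e$.

Let $\mathbf O$ and $\mathbf C$ be the observability and controllability matrices, and put $\mathbf T=U^\top\mathbf O$. By Weyl's inequality,
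$$\sigma_{n_x}(\mathbf T\mathbf C)\ge\sigma_{n_x}(\mathbf{OC})-2\|\mathbf H-\mathbf{OC}\|\gtrsim1.$$
So $\mathbf T$ and $\mathbf T^{-1}$ are bounded. With the exact moments and this same $U$, step 3 returns $(\mathbf TA\mathbf T^{-1},\mathbf TB,C\mathbf T^{-1},\mathbf TN)$. Its formulas are Lipschitz in the moments, by the same singular value bound.

In step 4, the derivative of the right-hand side of the Riccati equation at the true solution is $\dot X\mapsto(A-FC)\dot X(A-FC)^\top$. Its spectral radius is below one. The implicit function theorem gives a nearby stabilizing solution, Lipschitz in the data uniformly on compact sets. It is the only one, because two stabilizing solutions satisfy $X_1-X_2=(\tilde A-F_1\tilde C)(X_1-X_2)(\tilde A-F_2\tilde C)^\top$. ∎

**Proof of Lemma 4.2.** Condition on a warm-up in $\mathcal E_1$. Then $\tau$ and $E$ are both of order $b$, $T_{\rm e}\le T/2$, and $\|\tilde\Theta-\Theta\|\lesssim\epsilon^2$.

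*Bounding the signals.* Let $(x^\circ,f^\circ)$ be the response in (P1) to the input $(e,\eta)$ restricted to $[T_{\rm w},T_{\rm e})$. Let $\psi^\circ$ be the Jacobian of $\hat y$ at $\theta$, computed from $f^\circ$. By Lemma D.1, the sums of second moments of $(e,\eta,x^\circ,f^\circ,\psi^\circ)$ over this interval equal $\tau$ times their stationary values, up to $O(\alpha b)$.

On the same interval, $v-\eta=\hat u(\tilde\theta)-\hat u(\theta)$, which has norm $O(\epsilon^2\|f\|_{T_{\rm e}})$ by (P2). Hence (P1) gives
$$\|(x,f)-(x^\circ,f^\circ)\|_{T_{\rm e}}\lesssim\sqrt{T_{\rm w}}+\epsilon^2\|f\|_{T_{\rm e}}.$$
For small $\epsilon$, it follows that $\|(x,f)\|_{T_{\rm e}}\lesssim\sqrt b$ and that the left side is $O(\epsilon\sqrt b)$. Consequently,
$$\|v\|_{\Psi,T_{\rm e}}^2=\tau p(\Phi)+O(\epsilon b)=E+O(\epsilon b).$$
Lemma D.2 with $\lambda=\alpha$, applied without conditioning, gives $\sum_{t<T_{\rm e}}m_t\lesssim\ell/\alpha+\alpha b\lesssim\epsilon b$. This proves part 1.

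*Bounding the information.* By (P2), $\|\psi-\psi^\circ\|_{T_{\rm e}}\lesssim\epsilon\sqrt b$. Therefore both $\hat{\mathcal I}$ and
$$\mathcal J=\sum_{T_{\rm w}\le t<T_{\rm e}}\psi_t^\top\tilde\Sigma_e^{-1}\Sigma_e\tilde\Sigma_e^{-1}\psi_t$$
equal $\tau\tilde{\mathcal I}+O(\epsilon b)$. All three matrices vanish on $\tilde{\mathcal Z}$, by invariance. By Lemma 3.1 and compactness, $\tilde{\mathcal I}$ is uniformly positive definite on $\tilde{\mathcal Z}^\perp$. This proves part 2. It also gives $\mathcal J\preceq a\tau\tilde{\mathcal I}$ with $a=1+O(\epsilon)$.

*Bounding the score.* Since $\psi_t$ is predictable, $\exp(h^\top s-\frac12h^\top\mathcal Jh)$ has conditional mean one for each fixed $h$. Let $\mathcal L$ be its average over $h\sim\mathcal N(0,\ell(\tau\tilde{\mathcal I})^\dagger)$, and set $\mathcal L=0$ outside $\mathcal E_1$. With $n=\dim\tilde{\mathcal Z}^\perp$, Gaussian integration gives
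$$\log\mathcal L\ge\frac{\chi}{2(a+1/\ell)}-\frac n2\log(1+a\ell).$$
By Markov's inequality, $\mathcal L\le20/\delta$ except with probability $\delta/20$, and then $\chi\lesssim\ell$. Replacing $a+1/\ell$ by $1$ now changes the right side by $O(\epsilon\ell+1)$. This proves part 3. ∎

**Proof of Lemma 4.3.** Work on $\mathcal E_2$ and put $d=\hat{\mathcal I}^\dagger s$. Lemma 4.2 gives $\tau\tilde{\mathcal I}(d)=(1+O(\epsilon))\chi$ and $|d|\lesssim\alpha$. By (P2),
$$y_t-\hat y_t(\tilde\theta)=e_t+\psi_t(\theta-\tilde\theta)+\varrho_t,\qquad\|\varrho\|_{T_{\rm e}}\lesssim\epsilon\alpha\sqrt b.$$
Since $\hat{\mathcal I}^\dagger\hat{\mathcal I}$ is the projector onto $\tilde{\mathcal Z}^\perp$, we obtain
$$\hat\theta-\theta=P_{\tilde{\mathcal Z}}(\tilde\theta-\theta)+d+O(\epsilon\alpha).$$
In particular, both $\hat\theta$ and $\theta$ are within $O(\sqrt{\epsilon\alpha})$ of $\tilde\theta$, so $\hat\theta$ is admissible.

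Expand $\hat u(\hat\theta)$ and $\hat u(\theta)$ about $\tilde\theta$. The derivative there vanishes on $\tilde{\mathcal Z}$, so in the $H_\infty$ norm
$$\hat u(\hat\theta)-\hat u(\theta)=\partial_d\hat u(\tilde\theta)+O(\epsilon\alpha)=\partial_d\hat u(\theta)+O(\epsilon\alpha).\tag{8}$$
The output of this filter is $v_t$ for $t\ge T_{\rm e}$.

Let $(x^\bullet,f^\bullet)$ be the response to $(e,0)$ restricted to $[T_{\rm e},T)$. Let $\Upsilon_t$ be the Jacobian of $\hat u_t$ at $\theta$, computed from $f^\bullet$. Conditionally on the past, Lemma D.1 gives $\|(x^\bullet,f^\bullet)\|_T^2\lesssim T$ and, summing over $[T_{\rm e},T)$,
$$\sum q(x_t^\bullet)\le\sigma^2T+O(\epsilon T),\qquad\sum\Upsilon_t^\top\Psi\Upsilon_t\preceq T\mathcal H+O(\epsilon T)I.$$
By (P1) and (8), $\|(x,f)-(x^\bullet,f^\bullet)\|_T\lesssim\sqrt b+\alpha\|f\|_T$. As before, this difference is therefore $O(\epsilon\sqrt T)$, which proves the bound on $\sum q(x_t)$.

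By (8) again, $v$ differs from $\Upsilon d$ on $[T_{\rm e},T)$ by a signal of norm $O(\epsilon\alpha\sqrt T)$. Hence
$$\sum_{T_{\rm e}\le t<T}|v_t|_\Psi^2\le T\tilde{\mathcal H}(d)+O(\epsilon\alpha^2T)\le\frac{T\tilde r_k(\Phi)}\tau\chi+O(\epsilon T\ell/b).$$
Finally, $\tilde r_k(\Phi)/\tau\le\tilde\kappa_k/\tilde E=(1+O(\epsilon))\kappa_k/E$. ∎

**Proof of Theorem 4.1.** Note that $\lambda\lesssim b/T\le\epsilon^2$. With $\varphi_\lambda$ from Lemma D.2, the variable
$$\mathcal L\cdot\exp\sum_{T_{\rm e}\le t<T}\big(\lambda m_t-\varphi_\lambda(x_t)\big)$$
has mean at most one. It is therefore at most $2/\delta$ with probability at least $1-\delta/2$. On the intersection of this event with $\mathcal E_3$,
$$\frac\chi2+\lambda\sum_{T_{\rm e}\le t<T}m_t\le(1+O(\epsilon))\Big(\ell+\frac{\lambda^2\sigma^2T}2\Big)+O(\log(2+\ell)).$$
Since $\kappa_kT/E\le1/(2\lambda)$, identity (3) and Lemmas 4.2 and 4.3 give
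$$\mathrm{Regret}(T)\le(1+O(\epsilon))E+\frac1\lambda\Big(\frac\chi2+\lambda\sum_{T_{\rm e}\le t<T}m_t+O(\epsilon\ell)\Big).$$
These two inequalities prove (5).

For the stated tuning, $\epsilon\lesssim(\ell/T)^{1/12}$. Take $\lambda=E/(2\kappa_kT)=\sqrt{2\ell/(V_kT)}$. Then $E+\lambda\sigma^2T/2+\ell/\lambda=\sqrt{2V_kT\ell}$, which proves (6). ∎

### C. Proof of Theorem 4.2

#### Upper bounds

For (a), choose compact sets $\mathcal K_k$ whose interiors increase to $\mathcal S$. Let $c'_k$ be the constant in (6) for $(k,\mathcal K_k)$. Use the largest $k\le\ell$ for which $T\ge c'_k\ell$ and the prefactor in (6) is at most $1+1/k$, or $k=1$ if there is none. This choice does not depend on the plant, and $k\to\infty$.

By monotonicity, for every fixed $j$,
$$\limsup\ \sup_{\mathcal B}\mathrm{Reg}_\delta/\sqrt{T\ell}\le\sup_{\mathcal B}\sqrt{2V_j}.$$
Now shrink $\mathcal B$ and then let $j\to\infty$.

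For (b), fix $k$ and $\gamma\in(0,1)$. Take $\bar E=1$, $b=\gamma E$ and $T_{\rm w}=\lceil b^{2/3}\ell^{1/3}\rceil$, so that $\epsilon\to0$. Applying (5) at confidence $1/2$ with $\lambda=T^{-1/2}$ shows that the median regret on $\mathcal B$ is at most $(1+o(1))b+O(\sqrt T)$. This is eventually at most $E$.

Applying (5) at confidence $1-\delta$ with $\lambda=b/(2\kappa_kT)$ gives
$$\mathrm{Reg}_\delta\le(1+o(1))\Big(b+\frac{\sigma^2b}{4\kappa_k}+\frac{2\kappa_kT\ell}b\Big).$$
Shrink $\mathcal B$, and then let $k\to\infty$ and $\gamma\to1$.

#### Three lemmas for the lower bounds

From now on $\Theta$ is fixed. The signals $x,e,v,m$ are computed from the data with the filters of $\Theta$, whichever plant generates the data. Equations (2) and (3) remain valid because they are algebraic.

For small $h\in\mathcal U$ and small real $\lambda$, define
$$\Theta(h,\lambda)=\Theta+(h,0)+2\lambda\,(F\Sigma_eM_1,\ 0,\ \Sigma_eM_1,\ 0,\ \Sigma_eM_2\Sigma_e).$$
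The $\lambda$-direction leaves $A-FC$, $B$ and $F$ unchanged. Hence $\Theta(0,\lambda)$ has the same predictor state $x$ as $\Theta$, and under this plant
$$e_t=2\lambda\Sigma_eM_1x_t+\xi_t,\qquad\xi_t\ \text{i.i.d. }\mathcal N(0,\Sigma_e+2\lambda\Sigma_eM_2\Sigma_e).$$
Substituting in the definition of $m_t$ gives
$$\mathbb E[m_t\mid\text{past}]=\lambda q(x_t)+O(\lambda^2|x_t|^2),\qquad\mathrm{Var}(m_t\mid\text{past})\lesssim1+|x_t|^2.\tag{9}$$

**Lemma C.1.** The optimal cost and the predictor of $\Theta'=\Theta(h,\lambda)$ satisfy
$$J_*(\Theta')=J_*-\mathcal H(h)+\lambda\sigma^2+O(|h|^3+|\lambda||h|+\lambda^2),$$
$$\hat y(\theta')-\hat y(\theta)=G_hv+2\lambda\Sigma_eM_1x+\varrho,\qquad\|\varrho\|_t\lesssim|h|^2\|v\|_t+|\lambda||h|\,\|f\|_t.$$

*Proof.* By smoothness, the mixed differences of $J_*$ and of the filter $\hat y$ are $O(|\lambda||h|)$. It suffices to treat $\lambda=0$ and $h=0$ separately.

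Let $\lambda=0$. By (7), the predictor difference is a filter of $v$ alone, and by (P2) this filter is $G_h+O(|h|^2)$. Under the policy $v=0$, the data have the same law for $\Theta$ and $\Theta'$, so this policy has average cost $J_*$ on both plants. Taking long-run averages in (3) for $\Theta'$ gives
$$J_*-J_*(\Theta')=\lim_t\mathbb E|\hat u_t(\theta)-\hat u_t(\theta')|^2_{\Psi'}=\mathcal H(h)+O(|h|^3).$$

Let $h=0$. The predictor difference is exactly $2\lambda\Sigma_eM_1x$. On $\Theta'$, the policy $v=0$ is stabilizing, with state covariance $\Gamma+O(\lambda)$. By (3) and (9), its average cost is $J_*+\lambda\sigma^2+O(\lambda^2)$. By (3) for $\Theta'$ and (P2), the same cost is $J_*(\Theta')+O(\lambda^2)$. ∎

**Lemma C.2.** There are constants $c_0,c>0$ such that, for every policy and $T\ge c\ell$, with probability at least $1-\delta$ under $\Theta$,
$$\mathrm{Regret}(T)\ge c_0\|v\|^2_{\Psi,T}-c\sqrt{T\ell}.$$

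*Proof.* Write $D=\|v\|_{\Psi,T}^2$. Split each signal into its responses to $e$ and to $v$, as in $x=x^e+x^v$. Identity (3) for the input $(0,v)$ gives $D-|x_T^v|_P^2\ge\|u^v\|_{R,T}^2$. Since $A$ is stable and $v=u^v+Kx^v$, the right side is at least $3c_0D$ for some $c_0>0$. Hence $|x_T|_P^2\le(1-2c_0)D+O(|x_T^e|^2)$.

With probability at least $1-\delta$, we have $|x_T^e|^2\lesssim\ell$ by the Gaussian tail bound, $\|x^e\|_T^2\lesssim T$ by Lemma D.1, and
$$-\sum_{t<T}m_t\lesssim\sqrt{T\ell}+\sqrt{\ell/T}\,(T+D)$$
by Lemma D.2 with $\lambda=-\sqrt{\ell/T}$. Substitute these bounds in (3). ∎

**Lemma C.3.** Let $0<\kappa'<\kappa$. There is a finite set $\mathcal D=-\mathcal D\subset\mathcal U$, on which $\mathcal H=1$, with the following property. For every $t$ and every sequence $v$, some $h\in\mathcal D$ satisfies
$$\kappa'\|G_hv\|^2_{\Sigma_e^{-1},t}\le\|v\|^2_{\Psi,t}.$$

*Proof.* We may assume $\|v\|_{\Psi,t}=1$. Put $\hat v=\sum_{j<t}v_je^{-ij\omega}$ and $\Phi_v=\hat v\hat v^*$. By Parseval's identity, $p(\Phi_v)=1$ and $\|G_hv\|^2_{\Sigma_e^{-1},t}\le\mathcal I_{\Phi_v}(h)$.

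As $t$ and $v$ vary, the forms $\mathcal I_{\Phi_v}$ on $\mathcal U$ are bounded, so their closure $\mathcal C$ is compact. Every form in $\mathcal C$ vanishes on $\{h:G_h=0\}$, which is the kernel of the white-noise form $\mathcal I_I$.

Suppose that some $\mathcal J\in\mathcal C$ has $\kappa'\mathcal J\succeq\mathcal H$ on $\mathcal U$. For every $\nu>0$, there is a $v$ with $\mathcal I_{\Phi_v}+\nu\mathcal I_I\succeq\mathcal J$. Then $\kappa'(\Phi_v+\nu I)$ is feasible in (4), so $\kappa\le\kappa'(1+\nu\mathrm{Tr}\Psi)$. This is false for small $\nu$.

Hence every $\mathcal J\in\mathcal C$ has a direction $h$ with $\kappa'\mathcal J(h)<\mathcal H(h)=1$. This condition is open in $\mathcal J$, so finitely many directions suffice. Add their negatives. ∎

#### Lower bounds in (a) and (b)

In case (a), put $E=E_*$ and $\lambda_0=\sqrt{2\ell/(VT)}$. In case (b), put $\lambda_0=E/(2\kappa T)$. In both cases, let
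$$b=\lambda_0T,\qquad\beta=\ell-\lambda_0^2\sigma^2T/2.$$
Then $E=2\kappa b$ and $\max\{\sqrt T,\ell\}\ll b\lesssim\sqrt{T\ell}$. Also $\beta\ge\lambda_0E$, with equality in (a). The claimed value is
$$\mathcal R=\lambda_0\sigma^2T+E+\beta/\lambda_0.$$

If $\kappa>0$, the function $D\mapsto D+2\kappa T\beta/D$ decreases on $(0,E]$ and equals $E+\beta/\lambda_0$ at $D=E$. In case (a), this is its global minimum. If $\kappa=0$, which occurs only in (a), then $E=\beta=0$.

Fix a sequence of policies $\pi$ and a small $\nu>0$. Put $\gamma=1-\nu$ and $\lambda=\gamma\lambda_0$. Let $\lambda^\circ=\lambda$ in (a) and $\lambda^\circ=0$ in (b). We compare a reference plant with a family of alternatives:
$$\Theta^\circ=\Theta(0,\lambda^\circ),\qquad\Theta_h=\Theta(h,\lambda^\circ-\lambda).$$

*Step 1: limiting the exploration.* In (a), we may assume $\mathrm{Reg}_\delta(\pi,\Theta)\le\mathcal R$, since otherwise there is nothing to prove. Lemma C.2 then gives a constant $M$ such that $\|v\|_{\Psi,T}^2>Mb$ has probability at most $2\delta$ under $\Theta$.

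In (b), apply Lemma C.2 with failure probability $1/4$. It gives a constant $M$ such that, with probability at least $1/4$ under $\Theta$, both $\mathrm{Regret}(T)\le E$ and $\|v\|^2_{\Psi,T}\le Mb$.

Let $\bar\pi$ follow $\pi$ until the next input would push $\sum|v_t|_\Psi^2$ above $Mb$, and use $v=0$ from then on. On every plant, the two policies produce the same trajectory up to the switch. Let $\mathbb P^\circ$ and $\mathbb P_h$ be the laws of the seed and the data when $\bar\pi$ controls $\Theta^\circ$ and $\Theta_h$.

*Step 2: the cost under $\mathbb P^\circ$.* Let $x^\xi$ be the response of (2) to $(\xi,0)$. Stability gives $\|x-x^\xi\|_{T+1}\lesssim\lambda\|x\|_T+\sqrt b$. Since $\lambda\to0$ and $\lambda^2T\lesssim\ell\ll b$, it follows that
$$\mathbb E^\circ\|(x,f)\|_T^2\lesssim T,\qquad\mathbb E^\circ\|x-x^\xi\|^2_{T+1}\lesssim b.$$
By averaging, there is a deterministic time $T_0\in[T-\sqrt b,T]$ with $\mathbb E^\circ|x_{T_0}|^2\lesssim\sqrt b$.

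Lemma D.1 for $x^\xi$ gives $\sum_{t<T_0}q(x_t)=\sigma^2T+o_P(T)$. By (9) and Chebyshev's inequality, $\sum_{t<T_0}m_t=\lambda^\circ\sigma^2T+o_P(b)$, because $\sqrt T\ll b$. With $D=\|v\|^2_{\Psi,T_0}\le Mb$, identity (3) yields
$$\sum_{t<T_0}c_t=TJ_*+\lambda^\circ\sigma^2T+D+o_P(b).\tag{10}$$

*Step 3: the likelihood ratio.* Restrict all laws to the seed and the data before time $T_0$. Let $h\in\mathcal U$ be deterministic with $|h|^2=O(\ell/b)$. Under $\mathbb P^\circ$ and $\mathbb P_h$, the output $y_t$ is conditionally Gaussian, and the two covariances differ by $2\lambda\Sigma_eM_2\Sigma_e$. By Lemma C.1, the means differ by
$$g=G_hv-2\lambda\Sigma_eM_1x+\varrho,$$
where $\mathbb E^\circ\|g\|_{T_0}^2=O(\ell)$ and $\mathbb E^\circ\|\varrho\|_{T_0}^2=o(\ell)$.

The $t$-th increment of $\log(d\mathbb P^\circ/d\mathbb P_h)$ has conditional variance $O(|g_t|^2+\lambda^2)$. Its conditional mean is the Gaussian relative entropy
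$$(1+o(1))\Big(\tfrac12|g_t|^2_{\Sigma_e^{-1}}+\lambda^2\mathrm{Tr}\big((M_2\Sigma_e)^2\big)\Big).$$
The centered sum is thus $O_P(\sqrt\ell)=o_P(\ell)$. Expanding $|g_t|^2$ and using Step 2, we obtain under $\mathbb P^\circ$
$$\log\frac{d\mathbb P^\circ}{d\mathbb P_h}=\frac{\lambda^2\sigma^2T}2+\frac12\|G_hv\|^2_{\Sigma_e^{-1},T_0}-2\lambda\sum_{t<T_0}(G_hv)_t^\top M_1x_t+o_P(\ell).\tag{11}$$

*Step 4: a likely event.* Let $\mathcal A$ be the event that no switch occurs before $T_0$. In (b), include in $\mathcal A$ the condition $D\le E+\nu b$.

In (a), the alternative with $h=0$ is $\Theta$ itself. So (11) and Step 1 give $\mathbb P^\circ(\mathcal A^c)\le2\delta e^{(1-\nu/2)\ell}+o(1)\to0$.

In (b), $\Theta^\circ=\Theta$. Costs are nonnegative, so (10) and Step 1 give $\mathbb P^\circ(\mathcal A)\ge1/4-o(1)$.

*Step 5: choosing an alternative.* If $\kappa=0$, take $h=0$. Otherwise, let $\bar D$ be the least positive multiple of $\nu b$ with $\bar D\ge D$. Apply Lemma C.3 with $\kappa'=\gamma\kappa$ to the realized sequence $v$. This gives $h_0\in\mathcal D$, and we set
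$$h=\pm\sqrt{2\gamma^2\kappa\beta/\bar D}\;h_0,$$
with the sign that makes the cross term in (11) nonpositive.

Although $h$ is random, it belongs to a deterministic set of bounded cardinality whose elements satisfy $|h|^2=O(\ell/b)$. So (11) holds for all of them simultaneously. Since $\frac12\|G_hv\|^2_{\Sigma_e^{-1},T_0}\le\gamma\beta$, we get
$$\log(d\mathbb P^\circ/d\mathbb P_h)\le\gamma\ell+o_P(\ell).$$
By (10) and Lemma C.1,
$$\sum_{t<T_0}c_t-TJ_*(\Theta_h)=\lambda\sigma^2T+D+T\mathcal H(h)+o_P(\mathcal R).$$

If $\kappa=0$, the first term on the right already equals $\gamma\mathcal R$. If $\kappa>0$, then
$$D+T\mathcal H(h)\ge\gamma^2\big(\bar D+2\kappa T\beta/\bar D\big)-\nu b.$$
In (a), the bracket is at least $E+\beta/\lambda_0$. In (b), $\bar D\le E+2\nu b=(1+\nu/\kappa)E$ on $\mathcal A$, so the bracket is at least $(E+\beta/\lambda_0)/(1+\nu/\kappa)$.

*Step 6: changing the measure.* By Steps 4 and 5 and the pigeonhole principle, there is a deterministic $h$ for which the following event has $\mathbb P^\circ$-probability bounded away from zero:
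$$\mathcal G=\mathcal A\cap\Big\{\frac{d\mathbb P^\circ}{d\mathbb P_h}\le e^{(1-\nu/2)\ell}\Big\}\cap\Big\{\sum_{t<T_0}c_t-TJ_*(\Theta_h)>(1-c\nu)\mathcal R\Big\}.$$
Here $c$ depends only on $\Theta$. Hence $\mathbb P_h(\mathcal G)\ge e^{-(1-\nu/2)\ell}\,\mathbb P^\circ(\mathcal G)>\delta$ eventually.

On $\mathcal G$, the policies $\pi$ and $\bar\pi$ agree before $T_0$, and the later costs of $\pi$ are nonnegative. Therefore $\mathrm{Reg}_\delta(\pi,\Theta_h)\ge(1-c\nu)\mathcal R$. Since $\Theta_h\to\Theta$ and $\nu$ is arbitrary, (a) and (b) follow.

#### Proof of (c)

The alternatives used in (a) are $\Theta(h,0)$. For an isotropic plant with $\Gamma\succ0$, we have $K_e=KL$, so they have the form
$$A'=A+\Delta K,\qquad B'=B+\Delta,\qquad C'=C,\qquad F'=A'L.$$
Let $\Sigma_w'=\Sigma-A'(\Sigma-L\Sigma_eL^\top)A'^\top$. This matrix tends to $\sigma_w^2I$ as $\Delta\to0$, so it is positive definite for small $\Delta$.

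With noise covariances $\Sigma_w'$ and $\sigma_z^2I$, the plant $(A',B',C)$ has the same stabilizing filter solution $\Sigma$. Its innovation form is therefore $\Theta(h,0)$. The change of coordinates $\sigma_w(\Sigma_w')^{-1/2}$ makes it isotropic, preserves its input-output law, and tends to the identity. This proves the lower bound in the restricted class, and the upper bound follows from (a). ∎

### D. Technical tools

**Lemma D.1.** Let $g_1,\dots,g_N$ be centered, jointly Gaussian vectors of fixed dimension. Suppose that their joint covariance has norm $O(1)$ and that $\sum_t\|\mathbb Eg_tg_t^\top-\Sigma_g\|=O(1)$. If $N\ge\ell$, then with probability at least $1-\delta/20$,
$$\Big\|\sum_tg_tg_t^\top-N\Sigma_g\Big\|\lesssim\sqrt{N\ell}.$$
The hypotheses hold for the output of a stable filter started at rest and driven by a centered stationary Gaussian input of bounded spectrum, with $\Sigma_g$ the stationary covariance.

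*Proof.* For a standard Gaussian vector $\xi$, the Hanson–Wright inequality [21] states that
$$\mathbb P\big(|\xi^\top M\xi-\mathrm{Tr}M|>c(\|M\|_{\rm F}\sqrt a+\|M\|a)\big)\le2e^{-a},$$
with an absolute constant $c$. Each entry of $\sum g_tg_t^\top$ is such a form, with $\|M\|\lesssim1$ and $\|M\|_{\rm F}\lesssim\sqrt N$. Take $a=\ell+O(1)$ and a union bound over the entries. The last assertion follows from the bounded gain and the geometrically decaying impulse response of the filter. ∎

**Lemma D.2.** Under $\Theta$, for small $|\lambda|$,
$$\varphi_\lambda(x_t):=\log\mathbb E[e^{\lambda m_t}\mid\text{past}]=\tfrac12\lambda^2q(x_t)(1+O(|\lambda|)).$$
Consequently, for a bounded stopping time $N$, with probability at least $1-\delta/20$,
$$\lambda\sum_{t<N}m_t\lesssim\ell+\lambda^2\sum_{t<N}q(x_t).$$

*Proof.* Put $a=2\Sigma_e^{1/2}M_1x_t$ and $M=\Sigma_e^{1/2}M_2\Sigma_e^{1/2}$, so that $q(x_t)=|a|^2+2\mathrm{Tr}M^2$. Gaussian integration gives
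$$\varphi_\lambda(x_t)=\tfrac12\lambda^2a^\top(I-2\lambda M)^{-1}a-\tfrac12\log\det(I-2\lambda M)-\lambda\mathrm{Tr}M.$$
Expanding in $\lambda$ proves the first claim. The second is Markov's inequality for $\exp\sum_{t<N}(\lambda m_t-\varphi_\lambda(x_t))$, which has mean one. ∎
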